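# Counting the virtual measurements of PWM and Sigma-Delta modulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Single-Input Single-Output control-affine systems, we determine which iterated Lie derivatives of the output ("virtual measurements") a system-independent filter can extract from the noise-free ripple of two modulators at constant input. Out of the $2^n$ of order $n$, PWM provides exactly $2n$. No bounded nonconstant periodic waveform provides fewer, and from order 3 on, only skewed square, sine and sawtooth waves provide so few. A first-order Sigma-Delta modulator, with the output sampled at its clock ticks, provides all $2^n$ if and only if the nearest-integer continued fraction of its duty ratio has length at least $n$. It therefore misses none when the duty ratio is irrational.

## I. Introduction

A fast oscillation in the input of a nonlinear system leaves a ripple in the output, and this ripple reveals functions of the state that no sensor measures. Combes et al. [1] called them virtual measurements and showed how to use the first one, $L_gh$, in a control law. Further ones were obtained by third-order averaging in [2], and the demodulation filters were refined in [3], [4]. Surroop, Combes, Martin and Rouchon [5] showed that a device fed through Pulse Width Modulation (PWM) delivers $L_gh$ with no probing signal at all. These works do not say where the list of virtual measurements ends, nor whether another modulator would do better.

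This paper answers both questions. Consider the smooth Single-Input Single-Output system
$$\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{1}$$
with $y$ measured without noise. There are $2^n$ ways of applying $n$ operators $L_f$ or $L_g$ to $h$. In section II we define the space of their combinations that a given waveform makes available for all systems.

In section III we show that, for PWM at constant input, this space has dimension $2n$. This is the minimum over nonconstant periodic waveforms, and we find all the minimizers. In section IV we compute the space for a first-order Sigma-Delta modulator at constant input, with $y$ sampled at the clock ticks. It is governed by Euclid's algorithm applied to the duty ratio. In section V we show that, for a given order, demodulation still works when the duty ratio varies arbitrarily in a small interval around an irrational number, so that it can be used locally in feedback. Section VI gives a system whose input gain is invisible under PWM at any constant input, but can be read exactly from eight Sigma-Delta clock periods.

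The closest results outside signal injection concern universal inputs, which distinguish all distinguishable states of an analytic system. They exist [6], and a single smooth input can serve for all such systems [7]. For bilinear systems, steps or a single pulse do not suffice for identification, whereas the family of all pulses of one amplitude generically does [8]. Here the waveform is imposed by the modulator, and we compute exactly what it reveals. To our knowledge, the two lists and the classification of minimizers are new. The tools are classical: Chen–Fliess series [9], return words [10], [11], and the basic identity of Fox's free differential calculus [12].

The following notation is used throughout.

- $\mathcal A$ is the algebra of real formal series in two noncommuting letters $\mathsf f,\mathsf g$, and $\xi_k$ is the part of degree $k$ of $\xi\in\mathcal A$.
- For a polynomial $P\in\mathcal A$, the function $Ph$ is obtained by substituting $L_f,L_g$ for the letters. Thus $\mathsf{fg}\,h=L_fL_gh$.
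- $X_c:=\mathsf f+c\,\mathsf g$. The modulator levels are normalized to $\pm1$, and $X_\pm:=X_{\pm1}$.
- For a subspace $U\subset\mathcal A$, we set $\operatorname{in}_nU:=\{\xi_n:\ \xi\in U,\ \xi_k=0\text{ for all }k<n\}$.

## II. Virtual measurements of a waveform

A *waveform* is a bounded measurable function $v$ on $[0,\infty)$, applied to (1) as $u(t)=v(t/\varepsilon)$. Its Chen series $S(\sigma)\in\mathcal A$ is the solution of $S'=SX_{v(\sigma)}$, $S(0)=1$. Repeated integration of $\frac{d}{dt}\varphi(x)=(X_u\varphi)(x)$ gives the Chen–Fliess expansion
$$y(\varepsilon\sigma)=\sum_{k=0}^n\varepsilon^k\bigl(S_k(\sigma)h\bigr)(x(0))+O(\varepsilon^{n+1}). \tag{2}$$
The remainder is uniform when $x(0)$, $\sigma$ and $\|v\|_\infty$ are bounded.

**Definition 1.** Let $T\subset[0,\infty)$ be the set of allowed sampling times. A homogeneous polynomial $P$ of degree $n$ is a *virtual measurement of order $n$* if there are finitely many $\sigma_j\in T$ and $c_j\in\mathbb R$ such that, for every system (1) and every initial state,
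$$\sum_jc_j\,y(\varepsilon\sigma_j)=\varepsilon^n(Ph)(x(0))+O(\varepsilon^{n+1}).$$
These polynomials form a vector space, denoted $V_n(v)$ for $T=[0,\infty)$ and $V_n^{\mathbb N}(v)$ for $T=\mathbb N$.

The order counts Lie derivatives, so the virtual measurement of [1], [5] is $\mathsf g$, of order 1. The next lemma shows that nothing is lost by considering only linear filters. It uses the bilinear system
$$\dot x_\omega=x_{\mathsf f\omega}+u\,x_{\mathsf g\omega},\qquad y=x_\varnothing, \tag{3}$$
indexed by the words $\omega$ of length $|\omega|\le n$, with $x_\omega:=0$ for longer words. This system is observable, since $\omega h=x_\omega$.

**Lemma 1.** *The space of virtual measurements of order $n$ is*
$$\operatorname{in}_n\operatorname{span}\{S(\sigma):\sigma\in T\}. \tag{4}$$
*If a homogeneous $P$ of degree $n$ lies outside (4), then for every $\varepsilon\in(0,1]$ system (3) has a solution with $Ph\equiv1$ and $y=0$ on $\varepsilon T$. Its initial state is bounded independently of $\varepsilon$.*

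*Proof.* By (2), every element of (4) is a virtual measurement. If $P$ is outside (4), there is a linear form $\ell$, depending only on terms of degree at most $n$, with $\ell(P)=1$ and $\ell(S(\sigma))=0$ for all $\sigma\in T$. The functions
$$x_\omega(t):=\varepsilon^{n-|\omega|}\,\ell\bigl(S(t/\varepsilon)\,\omega\bigr)$$
solve (3). They satisfy $y(\varepsilon\sigma)=\varepsilon^n\ell(S(\sigma))$ and $Ph=\ell(SP)=1$. In particular $P$ is not a virtual measurement. ∎

**Remark 1.** This solution produces the same samples as the zero solution, so no processing of the samples can recover $Ph$ for (3). For another particular system, $Ph$ may of course happen to be a function of the available measurements.

## III. PWM and periodic injection

### A. Main result

Let $v$ be periodic and not almost everywhere constant. Rescaling time does not change $V_n(v)$, so we take the period to be 1. Let $\bar v$ be the mean of $v$, and $s_1$ the zero-mean primitive of $v-\bar v$. For PWM with constant input $\bar v\in(-1,1)$, each period consists of one interval where $v=1$ and one where $v=-1$.

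**Definition 2.** Let $\psi$ be a primitive of a zero-mean wave which is a symmetric square wave, a sine wave or a sawtooth wave (one linear ramp and one jump per period). Its amplitude, sign, period and phase are arbitrary. We call $v$ a *skewed* square, sine or sawtooth wave if, for some such $\psi$ and some $\lambda\in\mathbb R$,
$$\theta(\sigma):=\sigma-\lambda s_1(\sigma)\ \text{ is strictly increasing},\qquad s_1=\psi\circ\theta .$$

Thus the graph of $s_1$ is a shear of the graph of $\psi$. The skewed square waves are the two-level waves with one pulse per least period, of any duty ratio.

**Theorem 1.** *Let $v$ be a nonconstant periodic waveform.*

*(a) $\dim V_n(v)\ge2n$ for all $n\ge1$.*

*(b) If $v$ is piecewise constant with $N$ jumps per period, then $\dim V_n(v)\le Nn$ for all $n\ge1$. For PWM with constant input $\bar v\in(-1,1)$, a basis of $V_n(v)$ is formed by the $2n$ polynomials*
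$$X_{\bar v}^{\,n-k}X_+^k,\qquad X_{\bar v}^{\,n-k}X_-^k,\qquad 1\le k\le n. \tag{5}$$

*(c) The following are equivalent:*

1. *$\dim V_n(v)=2n$ for some $n\ge3$;*
2. *$\dim V_n(v)=2n$ for all $n\ge1$;*
3. *$v$ is a skewed square, sine or sawtooth wave.*

In words, PWM provides the derivatives of $y$ inside each pulse and their drift from one period to the next, and nothing else. Every nonconstant periodic waveform is complete at orders 1 and 2. At order 3, PWM misses $X_+X_-X_+$ and $X_-X_+X_-$. The three textbook probing signals, together with their skewed versions, are precisely the waveforms that provide the fewest virtual measurements.

### B. Proof of Theorem 1

Extend $v$ and $S$ to $\mathbb R$. Put $p:=s_1$, and let $q$ be the zero-mean primitive of $p$. The function $p$ is Lipschitz and takes both signs.

Let $E_n$ be the space of functions of $\sigma$ spanned by the coefficients of $S_0,\dots,S_n$. Since $v\,d\sigma=\bar v\,d\sigma+dp$, we have $E_0=\mathbb R$, and $E_{n+1}$ is spanned by all primitives of $\varphi\,d\sigma$ and $\varphi\,dp$ with $\varphi\in E_n$. By the Leibniz rule and induction, $E_nE_m\subset E_{n+m}$. Let $R_n$ be the space of 1-periodic elements of $E_n$. By lemma 2 below,
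$$\dim V_n(v)=\dim E_n-\dim E_{n-1}=\dim R_n. \tag{6}$$

*Part (a).* As $p\in R_1$ and $q\in R_2$, the space $R_n$ contains the $2n$ functions
$$p^j\quad(0\le j\le n),\qquad p^jq\quad(0\le j\le n-2). \tag{7}$$
They are linearly independent by lemma 3.

*Part (b).* The elements of $R_n$ are continuous, periodic, and polynomial of degree at most $n$ between jumps. Such functions form a space of dimension $Nn$.

For PWM, let $\sigma_0$ be the start of a pulse of level $\pm1$, and let $\tau>0$ be small. For $i\in\mathbb N$ and $0\le j\le n$,
$$S(\sigma_0+i+j\tau)=S(1)^iS(\sigma_0)e^{j\tau X_\pm}.$$
Hence the span in (4) contains
$$(S(1)-1)^{n-k}S(\sigma_0)(e^{\tau X_\pm}-1)^k=\tau^kX_{\bar v}^{\,n-k}X_\pm^k+\text{higher-degree terms}.$$
A linear relation among the polynomials (5) splits according to the last factor, $X_+$ or $X_-$. Each half involves distinct monomials in the independent pair $(X_{\bar v},X_\pm)$, so it is trivial. Since $N=2$, (5) is a basis.

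*Part (c).* We first show that $\dim R_{n+1}\ge\dim R_n+2$ for $n\ge2$. Put $M_k:=R_n+pR_n+\dots+p^kR_n$, so that $M_1\subset R_{n+1}$. Multiplication by $p$ maps $M_k/M_{k-1}$ onto $M_{k+1}/M_k$. If the inequality failed, we would thus have $\dim M_k\le\dim R_n+k$ for all $k$. This is impossible, because $M_k$ contains the $2k+2$ independent functions $p^j,p^jq$, $j\le k$.

Hence $\dim R_n-2n$ is nonnegative and nondecreasing for $n\ge2$. Condition 1 therefore gives $\dim R_3=6$, and condition 3 follows by lemma 4.

Now assume condition 3. The forms $d\theta,dp$ span the same space as $d\sigma,dp$. Composition with $\theta$ therefore identifies the spaces $E_n$ of the waveforms $\psi'$ and $v$. Their dimensions do not depend on amplitude, period or phase. By (6) and (a), it suffices to check $\dim R_n\le2n$ in three cases.

- *Square wave.* This follows from (b).
- *Sawtooth wave*, $v(\sigma)=\sigma-\frac12$ on $[0,1)$. On $[0,1]$, an element of $R_n$ is a polynomial of degree at most $2n$ with equal values at the two ends. Such polynomials form a space of dimension $2n$.
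- *Sine wave*, $p=\sin2\pi\sigma$. Let $\mathcal T_k$ be the space of trigonometric polynomials of degree at most $k$. By induction, $E_n\subset\mathbb Rp^n+\mathbb R[\sigma]\mathcal T_{n-1}$. Hence $R_n\subset\mathbb Rp^n+\mathcal T_{n-1}$, which has dimension $2n$.

This gives condition 2, which trivially implies condition 1. ∎

**Lemma 2.** *The identities (6) hold for $n\ge1$.*

*Proof.* Let $\mathcal A^{(n)}$ be $\mathcal A$ truncated after degree $n$, and let $U_n\subset\mathcal A^{(n)}$ be the span of the $S(\sigma)$, $\sigma\ge0$. We have $S(\sigma+1)=S(1)S(\sigma)$, and $S(1)^{-1}$ is a polynomial in $S(1)$ in $\mathcal A^{(n)}$. So $U_n$ is also the span of the whole curve $S(\mathbb R)$.

The span of a curve and the span of its coordinate functions have the same dimension, so $\dim U_n=\dim E_n$. By lemma 1, $V_n(v)$ is the kernel of the surjection $U_n\to U_{n-1}$. This gives the first identity.

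An element of $E_n$ has the form $\varphi=\ell\circ S$, with $\ell$ a linear form on $\mathcal A^{(n)}$, and
$$\varphi(\sigma+1)-\varphi(\sigma)=\ell\bigl((S(1)-1)S(\sigma)\bigr).$$
Left multiplication by $S(1)-1=X_{\bar v}+\cdots$ is injective from $\mathcal A^{(n-1)}$ to $\mathcal A^{(n)}$, so its transpose is surjective. Thus $\varphi\mapsto\varphi(\cdot+1)-\varphi$ maps $E_n$ onto $E_{n-1}$. Its kernel is $R_n$. ∎

**Lemma 3.** *If two real polynomials $\Pi,\Theta$ satisfy $\bigl(\Pi(p)+\Theta(p)q\bigr)p'=0$ almost everywhere, then $\Pi=\Theta=0$.*

*Proof.* Let $K(z):=\int_0^z\Theta^2$. Multiply the identity by $\Theta(p)$ and integrate over a period. The term $\Pi(p)\Theta(p)p'$ contributes zero, so
$$0=\int_0^1q\,(K\circ p)'\,d\sigma=-\int_0^1p\,K(p)\,d\sigma.$$
If $\Theta\ne0$, then $zK(z)>0$ for $z\ne0$, a contradiction. Hence $\Theta=0$. A primitive of $\Pi$ is then constant on the range of $p$, which is a nontrivial interval, so $\Pi=0$. ∎

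**Lemma 4.** *If $\dim R_3=6$, then $v$ is a skewed square, sine or sawtooth wave.*

*Proof.* *Step 1: $p$ and $q$ satisfy an algebraic equation.* By (7), $R_3$ has basis $1,p,p^2,p^3,q,pq$. Let $m:=\int_0^1p^2>0$. The functions $p^2-m$ and $q$ are zero-mean elements of $R_2$, so their primitives belong to $R_3$. Expand these primitives in the basis and differentiate, using $q'=p$. This gives, almost everywhere,
$$G(p)=\bigl(G_1(p)+\delta q\bigr)p',\qquad q-H(p)=\bigl(H_1(p)+\eta q\bigr)p'. \tag{8}$$
Here $\delta,\eta$ are constants, $G,G_1,H,H_1$ are polynomials of degree at most 2, and $G(0)=-m$.

If $\delta=0$, then $G(p)^2=G(p)G_1(p)p'$ has integral zero. This is impossible, since $p$ vanishes somewhere and $G(0)\neq0$. So $\delta\ne0$.

Eliminating $p'$ from (8) gives
$$(q-H(p))(G_1(p)+\delta q)=G(p)(H_1(p)+\eta q),$$
which holds everywhere by continuity. Dividing by $\delta$ and completing the square, we get
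$$w^2=D(p),\qquad w:=q-Q(p),\qquad\deg Q\le2,\quad\deg D\le4. \tag{9}$$
Lemma 3 clearly holds with $w$ in place of $q$. In particular $D\ne0$.

*Step 2: $D$ has at most two distinct roots.* Put $\Gamma:=G_1+\delta Q$. The derivative of (9) and the first equation of (8) read
$$2pw=\bigl(D'(p)+2Q'(p)w\bigr)p',\qquad G(p)=\bigl(\Gamma(p)+\delta w\bigr)p'.$$
Multiply the second by $2pw$ and subtract $G(p)$ times the first. With all polynomials evaluated at $p$, this gives
$$\bigl[(2\delta pD-GD')+2(p\Gamma-GQ')w\bigr]p'=0.$$
Lemma 3 then yields two identities between polynomials in $z$:
$$GD'=2\delta zD,\qquad z\Gamma=GQ'. \tag{10}$$
Comparing multiplicities in the first shows that every complex root of $D$ is a root of $G$. Conversely, every root of $G$ is nonzero, hence is a root of $D$.

Since $G(0)\ne0$, the second identity forces $Q'=\lambda z$ for some $\lambda\in\mathbb R$, and then $\Gamma=\lambda G$. Therefore
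$$G(p)=\bigl(\lambda G(p)+\delta w\bigr)p'. \tag{11}$$

*Step 3: integration.* By (11) and continuity, $|G(p)|\le\|p'\|_\infty|\lambda G(p)+\delta w|$ everywhere. On the open set $\Omega:=\{G(p)\ne0\}$ we can thus solve (11) for $p'$. It follows that $p$ is $C^1$ on $\Omega$, with $p'\ne0$.

Consequently, the minimum $p_-$ and the maximum $p_+$ of $p$ are the two roots of $G$. By step 2,
$$D(z)=c\,(z-p_-)^i(p_+-z)^j,\qquad i,j\ge1,\quad c>0.$$
On $\Omega$, equation (11) becomes
$$\frac1{p'}=\lambda\pm\phi(p),\qquad \phi(z):=c_0(z-p_-)^{i/2-1}(p_+-z)^{j/2-1}, \tag{12}$$
where $c_0>0$ and the sign is constant on each component of $\Omega$.

Outside $\Omega$ we have $p=p_\pm$ and $q=Q(p_\pm)$, while $q'=p_\pm\ne0$. The complement of $\Omega$ is therefore discrete, and $p$ alternately rises from $p_-$ to $p_+$ and falls back.

Compare any rising arc with any falling arc at the same value of $p$. The sign in (12) must be $+$ on the first and $-$ on the second. Subtracting the two equations gives $\phi\ge1/\|p'\|_\infty$ on $(p_-,p_+)$, whence $i,j\le2$.

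Finally, $\theta:=\sigma-\lambda p$ satisfies $\theta'=|p'|\phi(p)>0$ on $\Omega$, and
$$\Bigl(\frac{dp}{d\theta}\Bigr)^2=c_0^{-2}(p-p_-)^{2-i}(p_+-p)^{2-j}.$$
As a function of $\theta$, $p$ is thus a symmetric triangular wave if $(i,j)=(2,2)$, a sinusoid if $(i,j)=(1,1)$, and a chain of identical symmetric parabolic arcs otherwise. Its derivative is respectively a square, sine or sawtooth wave. ∎

## IV. Sigma-Delta-induced injection

### A. Main result

The first-order Sigma-Delta modulator [13], with clock period $\varepsilon$, encodes inputs $u_k=2\alpha_k-1$ with duty ratios $\alpha_k\in(0,1)$. From a state $e_0\in[0,1)$, it computes
$$\beta_k=\lfloor e_k+\alpha_k\rfloor,\qquad e_{k+1}=e_k+\alpha_k-\beta_k,$$
and emits $v=2\beta_k-1$ on $[k,k+1)$. Since $e_k\in[0,1)$, every block of $l$ bits satisfies
$$\Bigl|\sum_{k=i}^{i+l-1}(\beta_k-\alpha_k)\Bigr|<1. \tag{13}$$

For $\alpha\in(0,1)$, define integers $r,s\ge1$ and numbers $\alpha',\alpha''\in[0,1)$ by
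$$\frac1\alpha=r+\alpha',\qquad\frac1{1-\alpha}=s+\alpha''.$$
Let $A,B$ be linearly independent and homogeneous of degree 1. Set $\mathcal B_0:=\{1\}$ and $\mathcal B_n(A,B;0):=\{B^n\}$. For $\alpha\in(0,1)$ and $n\ge1$, set
$$\begin{aligned}\mathcal B_n(A,B;\alpha):={}&\mathcal B_{n-1}\bigl(A+rB,\,A+(r-1)B;\,\alpha'\bigr)\,A\\&\cup\ \mathcal B_{n-1}\bigl(B+sA,\,B+(s-1)A;\,\alpha''\bigr)\,B.\end{aligned} \tag{14}$$

Let $\nu(\alpha)$ be the least number of steps $\alpha\mapsto\alpha'$ or $\alpha\mapsto\alpha''$ that lead from $\alpha$ to 0. It is infinite exactly when $\alpha$ is irrational. The two steps are those of a continued fraction expansion with rounding down and up, respectively. By a theorem of Kronecker, no choice of signs for the remainders makes Euclid's algorithm shorter than taking the least absolute remainder each time; see [14]. So $\nu(\alpha)$ is the length of the nearest-integer continued fraction of $\alpha$, not counting the integer term.

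**Theorem 2.** *Let $v$ be the output of the modulator for a constant duty ratio $\alpha\in(0,1)$ and any $e_0$. Then $\mathcal B_n(X_+,X_-;\alpha)$ is a basis of $V_n^{\mathbb N}(v)$. Moreover:*

*(a) $\dim V_n^{\mathbb N}(v)=2^n$ if and only if $n\le\nu(\alpha)$. For irrational $\alpha$, this holds for all $n$.*

*(b) If $\alpha$ is rational, with reduced denominator $\operatorname{den}\alpha$, then $\dim V_n^{\mathbb N}(v)\le\operatorname{den}\alpha$, with equality for large $n$. With unrestricted sampling, $\dim V_n(v)\le n\operatorname{den}\alpha$ for $n\ge1$.*

The table gives the first dimensions.

| Order $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| PWM, unrestricted sampling | 2 | 4 | 6 | 8 | 10 | 12 |
| Sigma-Delta, clock sampling, $\alpha=2/5$ | 2 | 4 | 5 | 5 | 5 | 5 |
| Sigma-Delta, clock sampling, $\alpha=5/12$ | 2 | 4 | 8 | 11 | 12 | 12 |
| Sigma-Delta, clock sampling, $\alpha$ irrational | 2 | 4 | 8 | 16 | 32 | 64 |

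The recursion (14) describes a demodulator. Take differences of consecutive samples, and sort them into two lists according to the bit emitted between them. Consecutive entries of either list are again separated by one of at most two bit patterns, so the operation can be repeated. The number of lists doubles at each round until Euclid's algorithm stops on some branch.

### B. Proof of Theorem 2

Say that a finite or infinite word $W$ on the letters $(a,b)$ has *slope* $\alpha$ if, in every block of $l$ consecutive letters, the number $m$ of $a$'s satisfies $|m-l\alpha|<1$.

If $a$ occurs in $W$, cut $W$ just before each $a$. The pieces lying between two consecutive cuts are the return words to $a$. Their sequence is the *derived word* $W^a$. Define $W^b$ likewise.

Substitute for the letters two series $a=1+A+\cdots$ and $b=1+B+\cdots$ with independent linear parts $A,B$. Let $U(W)\subset\mathcal A$ be the span of all finite prefixes of $W$, including the empty one. We claim that, for every infinite word of slope $\alpha\in[0,1)$ and every such substitution,
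$$\mathcal B_n(A,B;\alpha)\ \text{ is a basis of }\operatorname{in}_nU(W). \tag{15}$$

We use induction on $n$, the case $n=0$ being clear. If $\alpha=0$, only $b$ occurs. Then $U(W)=\mathbb R[b-1]$ and $\operatorname{in}_nU(W)=\mathbb RB^n$.

If $\alpha\in(0,1)$, both letters occur infinitely often. By lemma 5 below, $W^a$ is an infinite word of slope $\alpha'$ on $(ab^r,ab^{r-1})$. These two series have the independent linear parts $A+rB$ and $A+(r-1)B$. The induction hypothesis therefore applies to $W^a$, and similarly to $W^b$. Lemma 6 then gives (15).

By (13), the bit stream has slope $\alpha$, with $a$ standing for the bit 1. For $a=e^{X_+}$ and $b=e^{X_-}$, its prefixes are the series $S(k)$, $k\in\mathbb N$. Lemma 1 and (15) give the stated basis.

The dimensions $d_n(\alpha)$ thus satisfy
$$d_0=1,\qquad d_n(0)=1,\qquad d_n(\alpha)=d_{n-1}(\alpha')+d_{n-1}(\alpha'').$$
Since $d_n\le2^n$ and $\nu(\alpha)=1+\min(\nu(\alpha'),\nu(\alpha''))$, part (a) follows by induction on $n$.

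For rational $\alpha$ we have $\operatorname{den}\alpha'+\operatorname{den}\alpha''=\operatorname{den}\alpha$, with $\operatorname{den}0=1$. Induction on the denominator gives the first assertion of (b). The second follows from Theorem 1(b), because $v$ has period $\operatorname{den}\alpha$ and jumps only at integers. ∎

The next lemma is a classical property of Sturmian and periodic balanced words [15, ch. 2]. We prove it in the form needed here.

**Lemma 5.** *Let $W$ have slope $\alpha\in(0,1)$ and contain both letters. Then $W^a$ has slope $\alpha'$ on $(ab^r,ab^{r-1})$, and $W^b$ has slope $\alpha''$ on $(ba^s,ba^{s-1})$.*

*Proof.* Consider $m\ge1$ consecutive pieces of $W^a$, of total length $l$. Appending the next letter of $W$, which is $a$, gives $m+1-(l+1)\alpha<1$. Deleting the first letter instead gives $(l-1)\alpha-(m-1)<1$. Together these read $|l-m/\alpha|<1$.

For $m=1$, this shows that every piece has length $r$ or $r+1$. In general, the number of long pieces is therefore $l-mr$, and $|(l-mr)-m\alpha'|<1$. For $W^b$, exchange the letters and replace $\alpha$ by $1-\alpha$. ∎

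**Lemma 6.** *If both letters occur in the finite or infinite word $W$, then for $n\ge1$*
$$\operatorname{in}_nU(W)=\bigl(\operatorname{in}_{n-1}U(W^a)\bigr)A\ \oplus\ \bigl(\operatorname{in}_{n-1}U(W^b)\bigr)B.$$

*Proof.* The space $U(W)$ is spanned by 1 and the differences of consecutive prefixes. Let $\pi_a$ be the prefix preceding the first $a$, and define $\pi_b$ likewise. The prefixes followed by $a$ are exactly the products of $\pi_a$ with the prefixes of $W^a$, and similarly for $b$. Hence $U(W)$ consists of the series
$$c+\pi_a\,\xi\,(a-1)+\pi_b\,\zeta\,(b-1),\qquad c\in\mathbb R,\ \xi\in U(W^a),\ \zeta\in U(W^b).$$
Let $j$ be the lowest degree present in $\xi$ or $\zeta$. Since $\pi_a,\pi_b$ have constant term 1, the part of degree $j+1$ of this series is $\xi_jA+\zeta_jB$. It is nonzero, because $A$ and $B$ freely generate the polynomials in $\mathsf f,\mathsf g$.

So the series has no term of degree below $n$ exactly when $c=0$ and $\xi,\zeta$ have no term of degree below $n-1$. Its part of degree $n$ is then $\xi_{n-1}A+\zeta_{n-1}B$. ∎

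## V. Demodulation

In closed loop the duty ratio is neither constant nor exactly irrational. At a fixed order, it is enough that it stay close to an irrational number. For irrational $\alpha\in(0,1)$, define $L_0(\alpha):=0$ and
$$L_n(\alpha):=\max\left(\Bigl\lceil\frac{L_{n-1}(\alpha')+1}{\alpha}\Bigr\rceil,\ \Bigl\lceil\frac{L_{n-1}(\alpha'')+1}{1-\alpha}\Bigr\rceil\right).$$

**Theorem 3.** *Let $\alpha\in(0,1)$ be irrational, $n\ge1$ and $L:=L_n(\alpha)$. Let $J\subset(0,1)$ be a compact interval with $\alpha$ in its interior, containing no fraction of denominator at most $L$.*

*For each word $\omega$ with $|\omega|\le n$, there are coefficients $c_0,\dots,c_L$, depending only on $\omega$ and on the bits $\beta_{k-L},\dots,\beta_{k-1}$, with the following property. For every system (1), every sequence of duty ratios in $J$ and every $k\ge L$,*
$$\widehat Y_\omega[k]:=\varepsilon^{-|\omega|}\sum_{j=0}^Lc_j\,y\bigl((k-j)\varepsilon\bigr)=(\omega h)\bigl(x(k\varepsilon)\bigr)+O(\varepsilon).$$
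*The error is uniform in $k$ and in the sequence, as long as $x$ stays in a given compact set.*

*Proof.* We first show by induction on $n$ that if $W$ has slope $\alpha$ and length at least $L_n(\alpha)$, then $\dim\operatorname{in}_iU(W)=2^i$ for all $i\le n$. This is clear for $n=0$. For $n\ge1$, the number of $a$'s in $W$ exceeds $L_n(\alpha)\alpha-1\ge L_{n-1}(\alpha')$. So $a$ occurs, and $W^a$ has length at least $L_{n-1}(\alpha')$. The corresponding statement holds for $b$, and lemmas 5 and 6 complete the induction.

Next consider $l\le L$ consecutive bits. The interval $lJ$ contains no integer, so it lies in some $(m_0,m_0+1)$ with $m_0\in\mathbb Z$. It contains both $l\alpha$ and the sum of the $l$ duty ratios. By (13), the number of ones is $m_0$ or $m_0+1$, and hence differs from $l\alpha$ by less than 1. The last $L$ bits therefore form a word of slope $\alpha$.

Some combination of the prefixes of this word thus equals $\omega$ up to terms of higher degree. Apply (2) from time $(k-L)\varepsilon$, and use $x(k\varepsilon)=x((k-L)\varepsilon)+O(\varepsilon)$. The error is uniform because there are finitely many words of length $L$. ∎

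**Corollary 1.** *Let $(x^*,u^*)$ be an equilibrium of (1), with $u^*\in(-1,1)$ irrational. Assume that a smooth state feedback $\kappa$ with $\kappa(x^*)=u^*$ makes $x^*$ locally exponentially stable. Assume also the observability rank condition: for some $n\ge1$, the differentials $d(\omega h)(x^*)$, $|\omega|\le n$, have full rank.*

*Then there is a feedback, using only the clock samples of $y$ and the past bits, for which the Sigma-Delta-fed system satisfies*
$$|x(t)-x^*|\le C\bigl(e^{-\gamma t}|x(0)-x^*|+\varepsilon\bigr),\qquad t\ge0,$$
*for all small $\varepsilon$ and all $x(0)$ near $x^*$. The constants $C,\gamma>0$ and the neighborhood do not depend on $\varepsilon$.*

*Proof.* Take $L$ and $J$ as in Theorem 3 for $\alpha=(1+u^*)/2$, and let $Y:=(\omega h)_{|\omega|\le n}$. By the inverse function theorem, $\kappa=K\circ Y$ near $x^*$ for some smooth $K$. After a cutoff and a saturation, we may take $K$ globally Lipschitz with values in $2J-1$.

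Feed the modulator with $u_k=u^*$ for $k<L$, and with $u_k=K(\widehat Y[k])$ afterwards. By (13),
$$I(t):=\int_0^t\bigl(v(\tau/\varepsilon)-u_{\lfloor\tau/\varepsilon\rfloor}\bigr)d\tau=O(\varepsilon)$$
uniformly in $t$. Put $z:=x-I\,g(x)$. For $t\ge L\varepsilon$, and as long as $x$ has stayed in a small ball around $x^*$, Theorem 3 gives
$$\dot z=f(x)+g(x)u_{\lfloor t/\varepsilon\rfloor}-I\,g'(x)\dot x=f(z)+g(z)\kappa(z)+O(\varepsilon).$$
The linearization of $f+g\kappa$ at $x^*$ is Hurwitz. In a suitable Euclidean norm and a small enough ball, we therefore have $\frac d{dt}|z-x^*|\le-\gamma|z-x^*|+O(\varepsilon)$ almost everywhere. The state moves by $O(\varepsilon)$ on $[0,L\varepsilon]$. Hence, for $\varepsilon$ and $|x(0)-x^*|$ small, it never leaves the ball, and the estimate follows. ∎

**Remark 2.** For $\alpha=(\sqrt5-1)/2$ we have $\alpha'=\alpha''=\alpha$, and $L_1,L_2,L_3=3,11,32$. At order 3, $J$ must then lie in $(8/13,13/21)$, so the guaranteed input range is narrow. The filters also amplify measurement noise by a factor of order $\varepsilon^{-|\omega|}$.

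## VI. Example

The difference between the two modulators already appears on the system
$$\dot x_1=\frac{1+u}2\,x_2,\quad\dot x_2=\frac{1-u}2\,x_3,\quad\dot x_3=x_4+u\,x_5,\quad\dot x_4=\dot x_5=0,\quad y=x_1.$$
Here $x_4$ is an unknown disturbance and $x_5$ an unknown input gain. The system is observable, since
$$X_+h=x_2,\qquad X_-X_+h=x_3,\qquad\mathsf fX_-X_+h=x_4,\qquad\mathsf gX_-X_+h=x_5.$$

Apply PWM with any period $\varepsilon$ and any constant input $\bar v\in(-1,1)$. For arbitrary $x_5$, take $x_4=-\bar vx_5$ and $x_3(t)=\varepsilon x_5s_1(t/\varepsilon)$. The triangular wave $s_1$ has zero integral over each pulse. So if $x_2$ vanishes during one positive pulse, it vanishes during all of them, and $y$ is constant. The gain $x_5$ leaves no trace in the output.

Now use the Sigma-Delta modulator with $\alpha=(\sqrt5-1)/2$. Whenever $e_k\in[0.53,0.67]$, which happens with bounded gaps, the next eight levels are $+-++-+-+$. Number these clock periods from 0 to 7, and let $\Delta_j$ be the increment of $y$ over period $j$. On a positive period, $x_2$ is constant and $\Delta_j=\varepsilon x_2$. Hence
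$$Z_1:=\Delta_2-\Delta_0,\qquad Z_2:=\Delta_5-\Delta_3,\qquad Z_3:=\Delta_7-\Delta_5$$
are the values of $\varepsilon^2x_3$ at the midpoints of the three negative periods. Integrating $\dot x_3$ between these midpoints gives $Z_2-Z_1=\varepsilon^3(3x_4+x_5)$ and $Z_3-Z_2=2\varepsilon^3x_4$. Both unknowns are recovered exactly:
$$x_4=\frac{Z_3-Z_2}{2\varepsilon^3},\qquad x_5=\frac{5Z_2-2Z_1-3Z_3}{2\varepsilon^3}.$$

## Conclusion

Two modulators with the same levels and the same constant input can reveal very different information. PWM provides $2n$ virtual measurements of order $n$, the least possible for a nonconstant periodic waveform. A Sigma-Delta modulator with irrational duty ratio provides all $2^n$.

The limitation of PWM is proved only at constant input, which is the regime of an equilibrium. For Sigma-Delta modulation at a rational duty ratio, the list is exact under clock sampling, while for unrestricted sampling we have only bounded its size. Noisy measurements and multiple inputs are not treated. For multiple inputs, dendric words are natural candidates, since their return words form bases of a free group [11].
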